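# On the Exact Representation of Piecewise Quadratic Functions by Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which piecewise quadratic functions are, up to simple correction terms, optimal value functions of finite networks with convex piecewise quadratic arc costs. The variables enter the network only as potentials of terminal nodes. A function on $R^n$ is differentiable and piecewise quadratic if and only if it differs by a quadratic function from the value function of such a network with differentiable costs. A general piecewise quadratic function on $R^n$ has a network representation on every bounded box, up to functions of single differences $x_i-x_j$ (with $x_0=0$), if and only if its kinks lie on finitely many hyperplanes $x_i-x_j=c$. For finite convex functions defined on boxes, including difference-indefinite ones, a quadratic correction suffices on every bounded box. As a consequence, the minimizer of any linearly perturbed, strongly convex piecewise quadratic function is the optimal terminal flow in one fixed network minus a linear function of the perturbation. In general, the corrections cannot be omitted.

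**Key Words.** Piecewise quadratic functions, monotropic programming, network flows, nonlinear resistive networks, separability, valuations.

## 1. Introduction

By a piecewise quadratic function (PQF) we mean a continuous function on $R^n$ that agrees with a polynomial of degree at most two on each of finitely many polyhedra covering $R^n$. A convex piecewise quadratic function (CPQF) may in addition equal $+\infty$ outside a polyhedron. A basic source of such functions is the network problem

$$E(x)=\min\Big\{\sum_{e=(i,j)}\varphi_e(u_i-u_j)\ \Big|\ u_0=0,\ u_1=x_1,\dots,u_n=x_n\Big\}.\tag{1}$$

Here each arc cost $\varphi_e$ is a CPQF of one variable, and the minimum is over the potentials of the nodes other than $0,\dots,n$. We ask how much of the class of PQFs arises in this way. Throughout, $x_0=0$.

The question comes from Sun (Ref. 1), who sought to reduce the functions of extended linear-quadratic programming (Ref. 2) to the separable functions of monotropic programming (Ref. 3). He called a CPQF *difference-definite* if its expressions on neighboring polyhedra always differ by a function with semidefinite Hessian, and *difference-indefinite* otherwise. He proved that a function of the first type whose pieces are boxes is a convex quadratic function plus a separable one. He also proved that no nonsingular affine substitution makes a function of the second type separable. Later representations of general PQFs, such as those of Ref. 4, do not have monotropic form. Problem (1) is the classical monotropic program: it is separable over the arcs, and its constraint matrix is an incidence matrix.

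In circuit theory, $E$ is the co-content of a network of monotone two-terminal resistors, and the synthesis of nonlinear multiports from simple elements is an old problem (Ref. 5). Dennis (Ref. 6) modeled quadratic programs by circuits that contain ideal transformers, which (1) excludes. Scellier and Mishra (Ref. 7) proved approximate universality for resistor-diode circuits with amplifiers. Conditions under which the interior nodes can be eliminated are given in Ref. 8. It is known that $E$ must be convex and submodular (Ref. 9), and the work of Živný, Cohen, and Jeavons (Ref. 10) implies further restrictions. We know of no published exact representation of general PQFs by networks (1).

Our main result is that, for every differentiable PQF $f$ and all large $C$, the function

$$f+CQ,\qquad\text{where}\quad Q(x)=\tfrac12\sum_{0\le i<j\le n}(x_i-x_j)^2,$$

has the form (1) on all of $R^n$. Nothing is assumed about the shapes of the pieces or the directions of their boundaries.

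In Section 2, we decompose a differentiable PQF into elementary functions. In Section 3, we realize these functions and their negatives by small networks, which proves the main result. In Section 4, we characterize the nondifferentiable PQFs that have a representation on every bounded box up to functions of the differences $x_i-x_j$. We then treat functions defined on boxes and show that corrections are needed in general.

## 2. Decomposition of Differentiable Piecewise Quadratic Functions

Polyhedra are closed and convex, $1_C$ is the characteristic function of $C$, and "quadratic" means of degree at most two. We always take the pieces of a PQF to be the closed cells of a finite hyperplane arrangement. The following facts will be used.

- **(F1)** The conjugate of a CPQF is a CPQF, and so is any finite-valued partial infimum of a CPQF. A CPQF that is bounded below attains its infimum. See Ref. 11, results 11.14, 11.16, and 11.32.
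- **(F2)** There is a linear functional, the Euler characteristic, on the span of the characteristic functions of compact convex sets in $R^m$, which gives the value 1 to every nonempty such set. See Ref. 12, Section I.7.
- **(F3)** The characteristic function of a relatively open face of an arrangement is an integer combination of those of the closed faces in its closure. This follows by induction on the dimension.

The two lemmas below are variants of classical tools: valuations on convex sets and the signed dissection of polytopes into orthoschemes (Refs. 12 and 13). We prove them in the form needed here.

**Lemma 2.1.** Let $g:R^m\to R$ be convex with bounded level sets. If $C_1,\dots,C_k$ are nonempty polyhedra and $\sum_j\varepsilon_j1_{C_j}=0$, then $\sum_j\varepsilon_j\min_{C_j}g=0$.

**Proof.** Multiply the identity by the characteristic function of $\{g\le r\}$ and apply (F2). For every $r$, the $\varepsilon_j$ with $\min_{C_j}g\le r$ then sum to zero. Hence the $\varepsilon_j$ belonging to any one value of the minimum sum to zero. □

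**Definition 2.1.** A *path cone* in an $m$-dimensional Euclidean space is a set $\{y\mid a_k^Ty\ge b_k,\ k=1,\dots,m\}$, where $a_1,\dots,a_m$ is a basis and $a_k^Ta_l=0$ whenever $|k-l|>1$.

**Lemma 2.2.** Let $C\subset R^m$ be a polyhedron, and let $w\ne0$. Then $1_C$ agrees almost everywhere with an integer combination of characteristic functions of path cones, in each of which $a_1,\dots,a_{m-1}$ are orthogonal to $w$.

**Proof.** For $m=1$, the path cones are the half-lines, and the claim is clear. Let $m>1$. We may assume that $C$ has interior points. Let $F_j$ be its facets and $c_j$ their inner normals. Counting the entries into $C$ and the exits from $C$ along the half-line $y-R_+w$ gives, for almost every $y$,

$$1_C(y)=1_{C_\infty}(y)+\sum_j\operatorname{sgn}(c_j^Tw)\,1_{F_j+R_+w}(y).$$

Here $C_\infty$ is the set of $y$ such that $y-tw\in C$ for all large $t$. It is empty or equal to $F+Rw$ for a polyhedron $F\subset w^\perp$. In the latter case, we split it into $F+R_+w$ and $F-R_+w$.

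After a translation and possibly a change of the sign of $w$, it is therefore enough to treat a set $F+R_+w$, where $F$ lies in $H=\{y\mid a_m^Ty=0\}$ and $a_m^Tw=1$. Let $w'$ be the orthogonal projection of $w$ on $H$, or any nonzero vector of $H$ if that projection vanishes. Apply the induction hypothesis to $F$ and $w'$ in $H$. Let $O$ be one of the resulting cones, with data $a'_k\in H$ and $b_k$. Then

$$O+R_+w=\{y\mid a_k^Ty\ge b_k\ (k<m),\ a_m^Ty\ge0\},\qquad a_k=a_k'-(w^Ta_k')\,a_m .$$

The vectors $a_1,\dots,a_{m-1}$ are orthogonal to $w$. For $k\le m-2$, we have $w^Ta'_k=0$, and so $a_k=a'_k$. Since $a_m$ is orthogonal to $H$, the set $O+R_+w$ is a path cone of the required kind. □

For a symmetric positive-definite matrix $G$ of order $m$, put

$$\rho_G(v)=\max_{t\in R^m_+}\{v^Tt-\tfrac12t^TGt\}.$$

This is a monitoring function in the sense of Refs. 1 and 2. If $O=\{y\mid Ay\ge b\}$ is a path cone, then $AA^T$ is tridiagonal, and Lagrangian duality gives

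$$\tfrac12\operatorname{dist}^2(z,O)=\rho_{AA^T}(b-Az).\tag{2}$$

**Definition 2.2.** An *elementary function of order $m$* is a function $\rho_G(v(x))$, where $G$ is tridiagonal and positive definite of order $m$, and $v:R^n\to R^m$ is affine.

**Proposition 2.1.** Every differentiable PQF on $R^n$ is a quadratic function plus an integer combination of elementary functions of order at most $n$.

**Proof.** Let $\mathcal L$ be the additive group of the functions of this form. We first show that

$$\tfrac12\operatorname{dist}^2(z(x),C)\in\mathcal L\tag{3}$$

for every nonempty polyhedron $C\subset R^n$ and every affine map $z$. We use induction on $m=\dim C$, the case $m=0$ being trivial.

Projecting $z(x)$ on the affine hull of $C$ changes the function in (3) by a quadratic function. We may therefore work in that hull. Consider the difference between $1_C$ and the combination given by Lemma 2.2. It is a constant integer on each relatively open face of the arrangement of all hyperplanes involved, and it vanishes on the open cells. By (F3), it is an integer combination of characteristic functions of polyhedra of dimension less than $m$. Now apply Lemma 2.1 with $g(y)=|y-z(x)|^2/2$. Formula (2) and the induction hypothesis yield (3).

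Let $f$ be a differentiable PQF. Its gradient is continuous and piecewise affine, hence Lipschitz. After adding a multiple of $|x|^2$, we may assume that $f$ is strongly convex. By (F1), $f^*$ is then a finite, strongly convex PQF. On each closed face $\sigma$ of its arrangement, it agrees with a function

$$q_\sigma(y)=\tfrac12|B_\sigma y|^2+c_\sigma^Ty+\gamma_\sigma,\qquad B_\sigma\ \text{nonsingular}.$$

By (F3), $1_{R^n}=\sum_\sigma\varepsilon_\sigma1_\sigma$ with integers $\varepsilon_\sigma$. Lemma 2.1, applied to $g(y)=f^*(y)-x^Ty$, gives

$$-f(x)=\sum_\sigma\varepsilon_\sigma\min_{y\in\sigma}\{q_\sigma(y)-x^Ty\}.$$

Each minimum differs by a quadratic function of $x$ from

$$\tfrac12\operatorname{dist}^2\big(B_\sigma^{-T}(x-c_\sigma),\,B_\sigma\sigma\big).$$

Hence $f\in\mathcal L$ by (3). □

## 3. Network Representation of Differentiable Functions

**Definition 3.1.** A *network* is a finite directed graph with a finite CPQF $\varphi_e:R\to R$ on each arc, such that the infimum in (1) is finite for all $x$. The nodes $0,\dots,n$ are its *terminals*, the others are *interior*, and $E$ is its *value function*.

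By (F1), $E$ is a CPQF and the minimum is attained. Identifying the terminals of two networks adds their value functions.

Let $u$ be optimal in (1). Call a flow $\xi$ *admissible* if it is conserved at the interior nodes and $\xi_e\in\partial\varphi_e(u_i-u_j)$ on each arc $e=(i,j)$. Write $y_i(\xi)$ for its net outflow at terminal $i$. The subdifferential rule for a partial minimum gives

$$\partial E(x)=\{(y_1(\xi),\dots,y_n(\xi))\mid \xi\text{ is admissible}\}.\tag{4}$$

**Definition 3.2.** A *resistor* is an arc with cost $\gamma(t-b)^2$, and a *diode* is an arc with cost $\gamma(t-b)_+^2$, where $\gamma>0$. A *string* is a path of at most $n+1$ interior nodes in which consecutive nodes are joined by a diode, in either direction, and every node is joined to every terminal by a resistor. A *string network* consists of strings with disjoint interiors and of resistors between terminals.

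Electrically, $b$ is a battery in series with the resistor, and a diode has an ideal rectifier in series as well.

Let $\mathcal K$ be the set of functions $E+q$, where $E$ is the value function of a string network and $q$ is quadratic. This set is closed under addition.

**Proposition 3.1.** Every elementary function of order at most $n$ belongs to $\mathcal K$, and so does its negative.

**Proof.** Let the function be $\rho_G(v(x))$, of order $m$, with $v_k(x)=l_k^Tx+b_k$.

*Step 1. Normalization.* If an entry $G_{k,k+1}$ vanishes, the function is a sum of two elementary functions of smaller order. We thus assume in Steps 1 and 2 that none vanishes.

Choose $\delta>0$ such that $G'=G-\delta I$ is positive definite. For a suitable diagonal matrix $S$ of signs, all entries of $M=SG'S$ adjacent to the diagonal are negative. Then $M$ is an irreducible Stieltjes matrix, so its inverse has positive entries. Hence $s=M^{-1}(e_1+e_m)$ is a positive vector. For $\epsilon>0$, put

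$$D=\operatorname{diag}(d_1,\dots,d_m)=\epsilon S\operatorname{diag}(s).$$

The vector of row sums of $DG'D$ is $\epsilon^2(s_1e_1+s_me_m)$. Define the positive numbers

$$r_0=\epsilon^2s_1,\qquad r_m=\epsilon^2s_m,\qquad r_k=-(DG'D)_{k,k+1}\quad(0<k<m).$$

With $\tau=D^{-1}t$ and $\tau_0=\tau_{m+1}=0$, we obtain

$$t^TG't=\sum_{k=0}^m r_k(\tau_{k+1}-\tau_k)^2.\tag{5}$$

Define linear functions $p_0,\dots,p_m$ by

$$p_0(x)=\frac{x_0+\dots+x_n}{n+1},\qquad p_k(x)=p_{k-1}(x)-d_k\,l_k^Tx.$$

Since $x_0=0$, we can write $p_k(x)=\sum_{i=0}^np_{ki}x_i$ with $\sum_ip_{ki}=1$. Fix $\epsilon$ so small that all $p_{ki}$ are positive.

*Step 2. The string.* Take interior nodes with potentials $w_0,\dots,w_m$. Join the $k$th of them to terminal $i$ by a resistor with cost $p_{ki}(w_k-x_i)^2/(2r_k)$. The sum of these costs over $i$ is $(w_k-p_k(x))^2/(2r_k)$ plus a quadratic function of $x$. Join consecutive nodes by the diode with cost

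$$\frac1{2\delta}\Big(\frac{w_{k-1}-w_k}{d_k}+b_k\Big)_+^2=\max_{t_k\ge0}\Big\{\tau_k(w_{k-1}-w_k)+b_kt_k-\frac\delta2t_k^2\Big\}.$$

The resulting expression is strongly convex in $w$ and strongly concave in $t$. We may therefore minimize over $w$ first. Up to a quadratic function of $x$, the value function of the string is

$$\max_{t\ge0}\Big\{\sum_{k=1}^m\big[\tau_k(p_{k-1}(x)-p_k(x))+b_kt_k\big]-\frac12\sum_{k=0}^mr_k(\tau_{k+1}-\tau_k)^2-\frac\delta2|t|^2\Big\}.$$

By (5), this is $\rho_G(v(x))$. Thus every elementary function of order at most $n$ lies in $\mathcal K$.

*Step 3. The negative.* We use induction on $m$. For an interval $J$, let $h_J(x)$ be the maximum of $v(x)^Tt-t^TGt/2$ over $R_+^{m-1}\times J$. Since $1_{R_+}+1_{R_-}=1_R+1_{\{0\}}$, Lemma 2.1 gives

$$-\rho_G(v(x))=h_{R_-}(x)-h_R(x)-h_{\{0\}}(x).$$

Changing the sign of $t_m$ shows that $h_{R_-}$ is elementary, so it lies in $\mathcal K$ by Step 2.

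If $m=1$, the other two terms are quadratic. If $m>1$, the function $h_{\{0\}}$ is elementary of order $m-1$. The same is true of $h_R$ up to a quadratic function, because eliminating $t_m$ leaves a tridiagonal positive-definite Schur complement. By induction, $-h_R$ and $-h_{\{0\}}$ lie in $\mathcal K$. □

**Theorem 3.1.** For $f:R^n\to R$, the following statements are equivalent.

- (a) $f$ is a differentiable PQF.
- (b) $f$ differs by a quadratic function from the value function of a network with differentiable arc costs.
- (c) For all sufficiently large $C$, the function $f+CQ$ is, up to an additive constant, the value function of a string network.

**Proof.** Assume (a). By Propositions 2.1 and 3.1, $f=E+q\in\mathcal K$. The forms $(x_i-x_j)^2$, $0\le i<j\le n$, are a basis of the quadratic forms on $R^n$. For large $C$, we thus have

$$q+CQ=\sum_{i<j}\gamma_{ij}(x_i-x_j-b_{ij})^2+\text{const},\qquad\gamma_{ij}>0.$$

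Adding these resistors to the network of $E$ proves (c). Clearly (c) implies (b).

Assume (b), and fix $x$. Freezing the interior potentials at their optimal values gives a differentiable function that majorizes the convex function $E$ and agrees with it at $x$. Hence $E$ is differentiable at $x$, and (a) follows. □

The first consequence concerns functions that need not be finite, differentiable, or difference-definite.

**Corollary 3.1.** Let $f$ be a strongly convex CPQF with nonempty domain, and let $z(x)$ minimize $f(z)-x^Tz$. There are a string network and a constant $C$, both independent of $x$, such that

$$z(x)=y(\xi)-C\nabla Q(x)\qquad\text{for all }x.$$

Here $\xi$ solves the quadratic minimum-cost flow problem

$$\min\Big\{\sum_e\varphi_e^*(\xi_e)-x^Ty(\xi)\ \Big|\ \xi\text{ is conserved at the interior nodes}\Big\}.$$

**Proof.** The conjugate $f^*$ is a differentiable PQF, and $z(x)=\nabla f^*(x)$. Apply Theorem 3.1(c) to $f^*$. The flow problem is the dual of (1), and its solutions are the admissible flows (Ref. 3, Chapter 8). By (4), $y(\xi)=\nabla f^*(x)+C\nabla Q(x)$. □

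For example, the Euclidean projection on any nonempty polyhedron can be read from the optimal flow in a single network. The next lemma gives a similar result for maps that are not gradients. It will also be used in Section 4.

**Lemma 3.1.** Let $\kappa:R^n\to R$ be continuous and affine on each cell of an arrangement. Let $w$ be parallel to none of its hyperplanes. Then

$$\Phi(x,t)=\int_0^t\kappa(x+sw)\,ds$$

is a differentiable PQF on $R^{n+1}$, and $\partial_t\Phi(x,0)=\kappa(x)$.

**Proof.** The line $x+sw$ meets the $j$th hyperplane at one value $s_j(x)$, which is affine in $x$. The integral is quadratic on each polyhedron on which the order of $0$, $t$, and the $s_j(x)$ is fixed. Moreover,

$$\partial_t\Phi=\kappa(x+tw),\qquad\nabla_x\Phi=\int_0^t\nabla\kappa(x+sw)\,ds.$$

Both are continuous, the second by dominated convergence. □

**Corollary 3.2.** Let $\kappa:R^n\to R^m$ be continuous and piecewise affine. There is a string network with a ground, $n$ input terminals, and $m$ pairs of output terminals that has the following property. If the inputs are held at the potentials $x$ and the outputs at zero, then the flows at the two terminals of the $j$th pair differ by exactly $\kappa_j(x)$.

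**Proof.** Let $\Phi_j$ be associated with $\kappa_j$ by Lemma 3.1. Apply Theorem 3.1(c), in $n+2m$ variables, to

$$\tfrac12\sum_j\Phi_j(x,t_j^+-t_j^-).$$

At $t^+=t^-=0$, the derivatives of $Q$ with respect to $t_j^+$ and $t_j^-$ coincide. The corresponding derivatives of $E$ therefore differ by $\kappa_j(x)$. Now use (4). □

Thus resistors, diodes, and batteries compute every continuous piecewise affine map exactly, on the whole space, with neither transformers nor amplifiers.

## 4. Network Representation of Nondifferentiable Functions

Call $\{x\mid x_i-x_j=c\}$, with $0\le i<j\le n$, a *tension hyperplane*. We consider the following condition on a PQF.

- **(T)** The function is differentiable outside a finite union of tension hyperplanes.

Equivalently, the expressions on two neighboring cells have the same gradient along their common facet, unless that facet lies in a tension hyperplane. The equivalence holds because the cells containing a given point are linked through facets containing that point.

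**Proposition 4.1.** The value function of every network satisfies (T).

**Proof.** Let $x$ be a relative interior point of a facet at which the two gradients differ. Then $\partial E(x)$ is a segment normal to the facet. By (4), there are two admissible flows with different terminal outflows. Their difference is a sum of flows along cycles and along paths between terminals, all conforming to it in sign (Ref. 3, Chapter 4).

At least one of these paths joins two distinct terminals $i$ and $j$. Adding it to the first flow gives a flow that lies between the two on every arc and is therefore admissible. Hence the segment is parallel to $e_i-e_j$, where $e_0=0$. □

For the converse, we first isolate the kinks.

**Proposition 4.2.** Every PQF $f$ that satisfies (T) can be written as

$$f(x)=F(x,u_1(x),\dots,u_r(x)),\qquad u_\nu(x)=\max_{i\in I_\nu}(x_i-a_{\nu i}),$$

where $F$ is a differentiable PQF on $R^{n+r}$ and $I_\nu\subset\{0,\dots,n\}$.

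**Proof.** For a direction $d$, put $d_0=0$ and $m_I(d)=\max_{i\in I}d_i$. By (T), the directional derivative $f'(x;\cdot)$ is linear on each cone on which the order of $d_0,\dots,d_n$ is fixed.

Extend this derivative to $R^{n+1}$ so that it is invariant under adding a constant to all coordinates. It is then determined by its values at the characteristic vectors of the sets $S\subset\{0,\dots,n\}$. At such a vector, $m_I$ equals 1 if $S$ meets $I$, and 0 otherwise. By Möbius inversion, these set functions, for $I\neq\emptyset$, form a basis of the set functions vanishing at $\emptyset$. Hence there is a unique expansion

$$f'(x;d)=(\text{linear in }d)+\sum_{|I|\ge2}\kappa_I(x)\,m_I(d).\tag{6}$$

Each $\kappa_I$ is affine on every relatively open face of the arrangement of $f$, because the same is true of $f'(x;d)$ for fixed $d$.

If all $\kappa_I$ vanish, then $f$ is differentiable. Otherwise, let $k$ be the largest size of a set $I$ with $\kappa_I\not\equiv0$. We use induction on $k$.

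Fix $x$ and a direction $w$, and put $h=f'(x;\cdot)$. For small $z$, the difference $f(x+z)-f(x)-h(z)$ is piecewise quadratic and positively homogeneous of degree two. Therefore $f'(x+tw;d)$ tends to $h'(w;d)$ as $t\downarrow0$.

Next, $m_J'(w;d)=m_{J(w)}(d)$, where $J(w)$ is the set of indices in $J$ at which $w$ is largest. If $|I|=k$, the relations $J(w)=I$ and $\kappa_J(x)\ne0$ force $J=I$. Consequently, for $|I|=k$,

$$\lim_{t\downarrow0}\kappa_I(x+tw)=\begin{cases}\kappa_I(x),&\text{if all }w_i,\ i\in I,\text{ are equal},\\0,&\text{otherwise}.\end{cases}\tag{7}$$

Suppose that $\kappa_I(a)\ne0$, and put $a_0=0$. Apply (7) at $a$ to the directions of the relatively open face containing $a$. This shows that the face lies in the affine set

$$L=\{x\mid x_i-a_i\text{ is the same for all }i\in I\}.$$

Thus $\kappa_I$ vanishes outside finitely many such sets, which are parallel and hence disjoint. Applied to directions within $L$, formula (7) shows that the affine formula for $\kappa_I$ on the intersection of any face with $L$ remains valid on the closure of that intersection. So $\kappa_I$ is continuous and piecewise affine on $L$.

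Let $\kappa$ be the composition of $\kappa_I$ with the orthogonal projection on $L$, and let $\Phi$ be given by Lemma 3.1. Choose $j\in I$, and put

$$g(x)=\Phi\Big(x,\ \max_{i\in I}(x_i-a_i)-(x_j-a_j)\Big).\tag{8}$$

This is a PQF that satisfies (T). Its directional derivative at $x$ is a linear function plus $(\partial_t\Phi)\,m_J$, where $J\subset I$ is the set of maximizing indices. We have $J=I$ exactly when $x\in L$, and then $\partial_t\Phi=\kappa_I(x)$.

Subtracting from $f$ the functions (8), for all pairs $(I,L)$ with $|I|=k$, therefore removes all terms of size $k$ from (6) and creates no larger ones. This completes the induction. □

To use this representation, we must force certain interior nodes to take the values $u_\nu(x)$. We must also control the term $CQ$, which now involves these nodes. Both can be done by sorting. The penalty below is the quantile loss of Ref. 14.

**Lemma 4.1.** For $z\in R^p$, let $z_{(1)}\le\dots\le z_{(p)}$ be its ordered entries. Put $\alpha_k=(k-\tfrac12)/p$ and

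$$P_k(s,z)=\sum_{i=1}^p\big[\alpha_k(z_i-s)_++(1-\alpha_k)(s-z_i)_+\big].$$

Then

$$P_k(s,z)\ge P_k(z_{(k)},z)+\tfrac12|s-z_{(k)}|,\qquad\sum_{k=1}^pP_k(z_{(k)},z)=\tfrac12\sum_{i<j}|z_i-z_j|.$$

**Proof.** Away from the points $z_i$, the slope of $P_k$ in $s$ is $\#\{i\mid z_i<s\}-k+\tfrac12$. This gives the inequality.

Both sides of the identity are linear combinations of the gaps $z_{(l+1)}-z_{(l)}$. The coefficient of the $l$th gap on the left is

$$(p-l)\sum_{k\le l}\alpha_k+l\sum_{k>l}(1-\alpha_k)=\frac{(p-l)l^2+l(p-l)^2}{2p}=\frac{l(p-l)}2.$$

This is also its coefficient on the right. □

**Theorem 4.1.** A PQF $f$ on $R^n$ satisfies (T) if and only if, for every bounded box $B$, there are a network with value function $E$ and finite CPQFs $\psi_{ij}$ of one variable such that

$$f(x)=E(x)-\sum_{0\le i<j\le n}\psi_{ij}(x_i-x_j),\qquad x\in B.\tag{9}$$

**Proof.** Suppose that (9) holds on a box whose interior meets every facet of the arrangement of $f$. The right side satisfies (T) by Proposition 4.1. On a facet that lies in no tension hyperplane, the two gradients of $f$ thus agree on a relatively open subset. Being affine, they agree on the whole facet. Hence $f$ satisfies (T).

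Conversely, write $f$ as in Proposition 4.2. For each $\nu$, form the list $z^\nu=(x_i-a_{\nu i})_{i\in I_\nu}$, and introduce variables $s_{\nu k}$, $1\le k\le|I_\nu|$. Let $s(x)$ be the vector with entries $z^\nu_{(k)}$. The numbers $u_\nu(x)$ are among these entries. We may therefore regard $F$ as a differentiable PQF of $(x,s)$, with $f(x)=F(x,s(x))$.

By Theorem 3.1, there is a string network with value function

$$H(x,s)=F(x,s)+CQ(x,s)+\text{const}.$$

Here $Q(x,s)$ is half the sum of the squared differences over all pairs taken from $x_0,\dots,x_n$ and the $s_{\nu k}$. The function $H$ is convex, nonnegative, and continuously differentiable. Choose $M$ such that

$$|\partial H/\partial s_{\nu k}|\le M/2\quad\text{at }(x,s(x)),\ \text{for all }x\in B.$$

Now declare the terminals $s_{\nu k}$ interior, and add the costs $MP_k(s_{\nu k},z^\nu)$. Each of these is a sum of convex piecewise linear costs on arcs between $s_{\nu k}$ and the terminals in $I_\nu$. By the convexity of $H$ and Lemma 4.1, the vector $s(x)$ is optimal for every $x\in B$. On $B$, the value function of the new network is thus

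$$E(x)=f(x)+CQ(x,s(x))+\frac M2\sum_\nu\sum_{i<j}|z_i^\nu-z_j^\nu|+\text{const}.$$

Since $Q$ is symmetric in the entries of $s$, we may replace each sorted list in $Q(x,s(x))$ by the unsorted one. Hence $E-f$ is a constant plus a positive combination of terms $(x_i-x_j-c)^2$ and $|x_i-x_j-c|$. This is (9). □

**Remark 4.1.** In circuit terms, (T) characterizes the PQFs that can be synthesized, over every bounded range, from two-terminal elements that are monotone except possibly for those joining two terminals directly.

When the pieces are boxes, the correction can be taken quadratic. The next result gives a network counterpart of Proposition 3.2 of Ref. 1 that covers both types of functions.

**Proposition 4.3.** Let $f$ be a finite CPQF on $R^n$ that is quadratic on each cell of a grid of hyperplanes $x_i=c$. For every bounded box $B$ and all large $C$, the function $f+CQ$ agrees on $B$ with the value function of a network.

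**Proof.** We may take $B=[-N,N]^n$. The derivative $f'(x;\cdot)$ is linear on each orthant, so only the sets $\{0,i\}$ occur in (6).

Consider $\kappa=\kappa_{\{0,i\}}$ on a grid hyperplane $x_i=c$. It is nonnegative by convexity and continuous by (7). It is also affine on each box of that hyperplane. Its mixed differences therefore vanish, and it is a sum of functions of the single variables $x_j$, $j\ne i$.

Subtract from each of these functions its minimum over $[-N-1,N+1]$. On that range, $\kappa$ becomes a nonnegative constant plus a sum of triangular hat functions of single variables, with nonnegative heights. The constant is the derivative jump of one arc whose cost is a multiple of $|x_i-c|$. For a hat function of $x_j$, consider the network with value function

$$g(x)=\min_u\{\alpha|u|+\alpha|u-x_i+c|+\varphi(u-x_j)\},$$

where $\alpha>0$ and $\varphi'$ is continuous, piecewise affine, and strictly increasing.

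If $x_i\ne c$, at most one of the first two arcs is at its kink. The admissible flow is then unique, and $g$ is differentiable by (4). If $x_i=c$, formula (4) shows that $\partial g(x)$ is a segment parallel to $e_i$, of length

$$\big(2\alpha-|\varphi'(-x_j)|\big)_+.$$

Every hat function has this form for suitable $\alpha$ and $\varphi$.

Subtract all these value functions from $f$, and call the remainder $f_1$. Again only the sets $\{0,i\}$ occur in its expansion (6). Each coefficient $\kappa_{\{0,i\}}$ now vanishes wherever $|x_j|\le N+1$ for all $j\ne i$. Subtracting the functions (8) makes $f_1$ differentiable on $R^n$. These functions vanish on $B$ if the vectors $w$ in Lemma 3.1 are taken short enough. Hence $f_1$ agrees on $B$ with a differentiable PQF, and Theorem 3.1 completes the proof. □

It remains to show that the corrections cannot simply be dropped. A *cut function* on $\{0,1\}^4$ is the minimum, over finitely many further 0–1 variables, of a quadratic polynomial in which all products of distinct variables have nonpositive coefficients. Identify 0–1 vectors with subsets of $\{1,2,3,4\}$. By Ref. 10 (condition Sep), every cut function $\theta$ satisfies

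$$\theta(1)+\theta(2)+\theta(34)+\theta(123)+\theta(124)\le\theta(12)+\theta(13)+\theta(14)+\theta(23)+\theta(24).\tag{10}$$

The following proposition transfers the counterexample of Ref. 10 to our setting.

**Proposition 4.4.** Let $n=3$.

- (a) There is a convex piecewise linear function $h$ that satisfies (T) and such that, for every quadratic $q$, the function $h+q$ agrees with no network value function near the origin.
- (b) There is a differentiable CPQF that is not a network value function, although each of its quadratic expressions is, up to a constant, the value function of a network of resistors.

**Proof.** Rename the ground as terminal 4. Extend all functions to $R^4$ by invariance under adding a constant to every coordinate.

We claim that every value function satisfies (10) on $\{0,1\}^4$. Following Ref. 15, restrict each interior potential to a finite grid and encode it by threshold variables $v_1\ge v_2\ge\cdots$ in $\{0,1\}$. Enforce their order by large multiples of $v_{l+1}(1-v_l)$. Each arc cost becomes a quadratic polynomial whose product coefficients are mixed differences of $\varphi_e(u_i-u_j)$. These are nonpositive by convexity. The restricted value function is thus a cut function. Refining and enlarging the grid proves the claim.

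Let $\theta$ equal 0 on $\emptyset$ and $\{1,2,3,4\}$, equal 2 on $\{3,4\}$, and equal 1 elsewhere. This function is submodular and violates (10). Its Lovász extension $h$ is convex, submodular, positively homogeneous, and invariant under adding constants (Ref. 9). It satisfies (T).

Suppose that $h+q=E$ near the origin. As $\epsilon\downarrow0$, the value functions $[E(\epsilon x)-E(0)]/\epsilon$ converge to $h$ plus a linear function. Linear functions satisfy (10) with equality, so $h$ would satisfy (10). This contradiction proves (a).

For (b), put

$$h_\epsilon(x)=\min_{y\in R^4}\{h(y)+|x-y|^2/(2\epsilon)\}+\epsilon Q(x).$$

The minimum is a differentiable CPQF that is invariant under adding constants. It is submodular, being a partial minimum of a submodular function. Each Hessian of $h_\epsilon$ therefore has zero row sums and negative off-diagonal entries. Hence each expression of $h_\epsilon$ is, up to a constant, a sum of resistor costs. Since $h_\epsilon\to h$ pointwise, (10) fails for small $\epsilon$. □

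## 5. Conclusions

Up to a quadratic function, the differentiable piecewise quadratic functions on $R^n$ are exactly the value functions of networks with differentiable convex piecewise quadratic costs. Strings of at most $n+1$ interior nodes suffice, whatever the shapes of the pieces. For nondifferentiable functions, the only restriction is that the kinks lie on tension hyperplanes, provided that we work on bounded boxes and allow corrections depending on single differences $x_i-x_j$. For finite convex functions defined on boxes, of either type, the correction on a bounded box can again be taken quadratic.

Two questions remain open. First, we have not characterized the value functions themselves, with no correction. Proposition 4.4 shows that, for $n=3$, such a characterization cannot be stated piece by piece. Second, we give no bound on $C$ or on the number of strings. The construction uses the full polyhedral subdivision, so the results describe structure and do not by themselves yield a fast algorithm.
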